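# Three Bottlenecks of the Swapped Dragonfly

Claude

*Autonomous unpublished manuscript*

## Abstract

The Swapped Dragonfly $D3(K,M)$ contains every $D3(J,L)$ with $J\le K$ and $L\le M$. This paper asks whether these subnetworks are its bottlenecks, and how much bandwidth is given up in order to have them. Local links have capacity $1$ and global links have capacity $\alpha$. The network is compared with all Dragonflies that use the same drawers and have exactly one link between each two drawers.

- An explicit lower bound on the capacity of a cut with given side sizes holds for every wiring. $D3(K,M)$ meets it at every size to within $3KM^2+\alpha K^2$. To this accuracy the swap is the worst wiring.
- Three kinds of sets are used to meet the bound. As $\alpha K/M$ grows they are unions of drawers, subnetworks with some drawers filled out, and subnetworks $D3(K,L)$.
- If $\alpha=1$ and $M$ is even, the bisection width is $K^2M^2/4$ for $K/M\le 1/2$. To within $3KM^2$, it is $\frac{2-\sqrt2}{4}KM^3$ for $K/M\ge 1-\sqrt2/4$, and $\frac{K^2M^2}{2}-\frac{KM^4}{16(M-K)}$ in between.
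- If $M$ is a prime power not divisible by $3$, a twisted swap keeps source-vector routing and linear scaling. Its bisection bandwidth is asymptotically the best possible when $M$ and $K/\sqrt M$ tend to infinity.

## 1 Introduction

Draper's Swapped Dragonfly [1, 2] has routers $(c,d,p)$ with $0\le c<K$ and $0\le d,p<M$. The $M$ routers sharing $(c,d)$ form a *drawer*, and each two of them are joined by a local link. The routers sharing $c$ form a *cabinet*. The global links are

$$(c,d,p)\longleftrightarrow(c',p,d).$$

The algorithms of [1] are designed for special values of $K$ and $M$. They are carried over to other values by Property 2 of that paper: restricting $c$ to $J$ values, and $d$ and $p$ to a common set of $L$ values, leaves a copy of $D3(J,L)$. If $J=K$, no global link leaves the copy. Extra global bandwidth therefore does nothing for traffic between the copy and the rest of the machine. Are these subnetworks the narrowest places in the network? Can any other wiring have narrower ones?

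In this paper a *Dragonfly* [3] consists of $g$ drawers, where $g=KM$ or $g=KM+1$. A drawer is a complete graph on $M$ routers, a router has $K$ global ports, and exactly one global link joins each two drawers. The wiring is otherwise arbitrary. If $g=KM$, each drawer has one spare port, which is regarded as pointing to that drawer itself. The router of drawer $i$ whose port points to drawer $j$ is denoted $r(i,j)$. The network $D3(K,M)$ has $g=KM$, and the Maximal Dragonfly $MDF(K,M)$ has $g=KM+1$.

Local links have capacity $1$ and global links have capacity $\alpha>0$. The *boundary* $\partial S$ of a set $S$ of routers is the total capacity of the links with exactly one end in $S$. Put

$$N=gM,\qquad \lambda=\frac{\alpha g}{M^2},\qquad \mu=\frac{|S|}{N},\qquad \nu=\max(\mu,1-\mu).$$

On $D3(K,M)$, $\lambda=\alpha K/M$. Both questions are answered by the function

$$
I(\nu)=\begin{cases}
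\lambda\nu(1-\nu), & \lambda\le \frac12,\\[4pt]
\lambda\nu-\dfrac{\nu^2}{4(1-\lambda)}, & \frac12<\lambda<1-\frac{\sqrt\nu}{2},\\[8pt]
\nu(1-\sqrt\nu), & \lambda\ge 1-\frac{\sqrt\nu}{2}.
\end{cases}\tag{1.1}
$$

Its three lines are called the first, second and third ranges.

Section 2 proves that $\partial S\ge gM^2I(\nu)$ in every Dragonfly. Section 3 shows that $D3(K,M)$ meets this bound up to a rounding error, and that the subnetworks of Property 2 fail to meet it in the second range. Section 4 treats the Maximal Dragonfly. Section 5 gives a wiring at the opposite extreme. Earlier work is compared with each result after its proof.

## 2 An Arbitrary Dragonfly

**Theorem 1.** *In any Dragonfly, every set $S$ of routers satisfies $\partial S\ge gM^2I(\nu)$.*

The proof uses a second description of $I$. Let

$$P(y,x)=y(y-x)+\lambda(x-y^2).$$

The derivative in $y$ is $2(1-\lambda)y-x$. It follows that, for $0\le x\le1$,

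$$I(x)=\min_{x\le y\le\sqrt x}P(y,x).\tag{2.1}$$

In the three ranges the minimum is at $y=x$, at $y=x/(2-2\lambda)$ and at $y=\sqrt x$. The function $I$ is continuous. On $(0,1)$ the ratio $I(x)/(x(1-x))$ equals

$$\lambda,\qquad \lambda-\frac{(2\lambda-1)^2}{4(1-\lambda)}\cdot\frac{x}{1-x},\qquad \frac1{1+\sqrt x}$$

in the three ranges, so it is nonincreasing. Hence

$$I(\nu)=\min\{I(\mu),I(1-\mu)\}.\tag{2.2}$$

The proof also uses the theorem of Ahlswede and Katona [4], in the form given by Reiher and Wagner [5, Theorem 1.3 with $k=2$]. Let $V:[0,1]^2\to[0,1]$ be symmetric and measurable. Put $\delta(u)=\int V(u,v)\,dv$ and $\rho=\int\delta$. Then

$$\int\delta^2\le\rho^{3/2}\qquad\text{or}\qquad\int(1-\delta)^2\le(1-\rho)^{3/2}.\tag{2.3}$$

Taking $V$ to be a step function gives the same statement for the row averages of a symmetric matrix with entries in $[0,1]$.

**Proof:** There are three phases. The first converts a cut to a matrix, the second puts the matrix in block form, and the third treats the block form.

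*Phase 1.* Let $W$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and row averages $w_i$. Call $(W,a)$ *admissible* if $w_i\le a_i\le1$ for all $i$. For such a pair let $\mu$ be the average of the $a_i$, and let

$$E=\frac1n\sum_i\big[a_i(1-a_i)+\lambda(a_i-w_i)\big].$$

It will be shown that every admissible pair satisfies

$$E\ge\min\{I(\mu),I(1-\mu)\}.\tag{2.4}$$

To deduce the theorem, let $a_i$ be the fraction of drawer $i$ that lies in $S$. Put $F_{ij}=1$ if $r(i,j)\in S$, and $F_{ij}=0$ otherwise. If $g=KM+1$, there is no $r(i,i)$, and $F_{ii}$ is set equal to $a_i$. For either value of $g$, row $i$ of $F$ has average $a_i$. Thus $W_{ij}=\min(F_{ij},F_{ji})$ gives an admissible pair.

The cut contains $M^2\sum_i a_i(1-a_i)$ local links and

$$\sum_{i,j}(F_{ij}-W_{ij})=g\sum_i(a_i-w_i)$$

global links. Therefore $\partial S=gM^2E$, and the theorem follows from (2.4) and (2.2).

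*Phase 2.* An admissible pair is in *block form* if the indices split into sets $H$, $B$, $Z$ such that:

- $W=1$ on $H\times(H\cup B)$, and the rows of $W$ indexed by $Z$ are zero;
- $a_i=1$ on $H$, and $a_i=w_i$ elsewhere.

This phase shows that it suffices to prove (2.4) for such pairs.

Repeating every index the same number of times changes neither $E$ nor $\mu$. So $n$ may be taken arbitrarily large. Fix $n$ and $\mu$, and by compactness choose an admissible pair minimizing $E$. Let $H=\{i:a_i=1\}$. Let $B$ consist of those $i\notin H$ with $W_{ik}=1$ for all $k\in H$. Let $Z$ contain the remaining indices.

Replacing $a_i,a_j$ by $a_i+\varepsilon,a_j-\varepsilon$ changes $\sum_k a_k(1-a_k)$ by

$$-2\varepsilon(a_i-a_j)-2\varepsilon^2.\tag{2.5}$$

This is negative for at least one sign of $\varepsilon\ne0$. Call $i$ *slack* if $w_i<a_i<1$. Four facts follow.

(a) *Any minimizing pair has at most one slack index.* With two slack indices, the change in (2.5) is admissible for small $\varepsilon$ of either sign.

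(b) *$W=1$ on $H\times H$.* Otherwise an entry and its mirror image could be raised. This preserves admissibility and lowers $E$.

(c) *At most one $j\notin H$ has $W_{ij}>0$ for some $i\in Z$.* Given such $i$ and $j$, choose $k\in H$ with $W_{ik}<1$. For small $\varepsilon>0$ add

$$\varepsilon(U_{ik}+U_{ki}-U_{ij}-U_{ji})$$

to $W$, where the $U$'s are matrix units. This raises $w_k$ by $\varepsilon/n$, lowers $w_j$ by $\varepsilon/n$, and changes no other row average, even when $i=j$. With $a$ unchanged, the pair is still admissible and minimizing, and $j$ is now slack. Doing this for two values of $j$ would contradict (a).

(d) *At most one $i\in Z$ has $W_{ik}>0$ for some $k\in H$.* For such an $i$, the entries $W_{ik}$ with $k\in H$ are neither all $0$ nor all $1$. By changing one of them and its mirror image, $w_i$ can be slightly raised or slightly lowered, and $a_i$ can be moved with it. The constraint $w_k\le a_k=1$ holds automatically. Given two such indices, raise one and lower the other by the same amount. Both $\sum a_i$ and $\sum w_i$ are preserved. By (2.5), one of the two directions lowers $E$.

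Delete the at most three exceptional indices allowed by (a), (c) and (d). For each remaining $i\notin H$, reset $a_i$ to the new row average. The resulting pair is in block form. Every remaining row average has changed by $O(1/n)$, so $\mu$ and $E$ have changed by $O((1+\lambda)/n)$. Since $I$ is continuous, letting $n\to\infty$ completes the reduction.

*Phase 3.* Take a pair in block form. Let $h,b,z$ be the fractions of the indices in $H,B,Z$. Let $\delta_i$ be the row averages of the $B\times B$ block, and let $\rho$ be their average. (If $B$ is empty, take $\rho=0$ and omit the averages.) For $i\in B$, $a_i=h+b\delta_i$. Thus

$$\mu=h+hb+b^2\rho,\qquad E=\lambda hz+b\operatorname*{avg}_{i\in B}\,(h+b\delta_i)\big(z+b(1-\delta_i)\big).$$

Exchanging $h$ and $z$ and complementing the block preserves $E$ and replaces $\mu$ by $1-\mu$. By (2.3) it may therefore be assumed that $\operatorname{avg}\delta_i^2\le\rho^{3/2}$. Put $q=b\sqrt\rho$. Then $0\le q\le b$ and

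$$\mu=h+hb+q^2,\qquad E\ge\Psi:=\lambda hz+\mu-h-h^2b-2hq^2-q^3.$$

If $h=0$, then $\Psi=\mu-\mu^{3/2}=P(\sqrt\mu,\mu)\ge I(\mu)$.

Suppose $h>0$. Hold $h$ and $\mu$ fixed and let $q$ vary, with $b=(\mu-h-q^2)/h$ and $z=1-h-b$. For $q\ge0$ the quantity $b-q$ decreases and $z$ increases. Hence the conditions $0\le q\le b$ and $z\ge0$ define a closed interval. On this interval

$$\Psi=\text{constant}+(\lambda-h)q^2-q^3.$$

The derivative $q(2\lambda-2h-3q)$ can change sign only from positive to negative. So $\Psi$ is least at an endpoint. There are three kinds of endpoint.

- If $q=0$, put $y=1-h$. Then $y-(1-\mu)=hb\ge0$ and $(1-\mu)-y^2=hz\ge0$. By (2.1),
$$\Psi=yhb+\lambda hz=P(y,1-\mu)\ge I(1-\mu).$$

- If $q=b$, put $y=h+b$. Then $y-\mu=bz\ge0$ and $\mu-y^2=hz\ge0$. By (2.1),
$$\Psi=ybz+\lambda hz=P(y,\mu)\ge I(\mu).$$

- If $z=0$, choose disjoint subintervals of $[0,1]$ of lengths $h$ and $q$. Let $V(u,v)=1$ if either point is in the first interval or both are in the second, and let $V=0$ elsewhere. Its function $\delta$ takes the values $1,h+q,h$ on sets of measure $h,q,b-q$. Consequently $\int\delta=\mu$ and $\int\delta(1-\delta)=\Psi$. A second use of (2.3) gives
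$$\Psi\ge\min\{P(\sqrt\mu,\mu),\,P(\sqrt{1-\mu},1-\mu)\}\ge\min\{I(\mu),I(1-\mu)\}.$$

This proves (2.4). $\Box$

The standard lower bound for cuts comes from routing all pairs and counting congestion [6]. When $g=KM$, the local-global-local paths load each direction of a global link $M^2$ times and each direction of a local link $2KM$ times. This gives

$$\partial S\ge KM^3\min(\lambda,\tfrac12)\,\nu(1-\nu).\tag{2.6}$$

So the first range of Theorem 1 is within reach of a known method. For every $\lambda>1/2$ and every nontrivial cut, Theorem 1 is strictly stronger than (2.6).

Inequality (2.4) extends the Ahlswede–Katona inequality to directed graphs in which an unreciprocated arc is charged $\lambda$. Their inequality is the case $a_i=w_i$, $\lambda\ge1$. Moving weight between entries, as in Phase 2, is a familiar technique for the undirected problem [4, 5].

## 3 $D3(K,M)$

**Theorem 2.** *For every integer $s$ with $0\le s\le KM^2$, $D3(K,M)$ has a set $S$ of $s$ routers with*

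$$\partial S\le KM^3I(\nu)+3KM^2+\alpha K^2.$$

*The term $\alpha K^2$ may be omitted if $K$ divides $s$. Both error terms may be omitted if $\lambda\le1/2$ and $M$ divides $s$.*

**Proof:** By taking complements, assume $s=\nu N\ge N/2$. There is one construction for each range.

*Whole drawers.* Write $s=jM+t$ with $0\le t<M$. Take $j$ drawers and $t$ routers of one more. If $t=0$, the boundary is

$$\alpha j(g-j)=KM^3P(\nu,\nu).$$

If $t>0$, it is at most

$$\alpha j(g-j-1)+\alpha g+M^2/4\le KM^3P(\nu,\nu)+(\lambda+\tfrac14)M^2.\tag{3.1}$$

This settles the first range.

*Padded subnetworks.* Let $y=L/M$ satisfy $\nu\le y\le\sqrt\nu$, that is, $KL^2\le s\le KLM$. Start with the subnetwork $D3(K,L)$ given by $d,p<L$. It meets $KL$ drawers. Fill out these drawers one after another until there are $s$ routers.

Each added router has $d<L\le p$, so all $K$ of its global links are cut. No other global link is cut. Each of the $KLM-s$ routers still missing from these drawers has $L$ local links to the subnetwork. If the last drawer receives $t$ routers, it contains $t(M-L-t)$ further cut links. Therefore

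$$
\begin{aligned}
\partial S&=L(KLM-s)+\alpha K(s-KL^2)+t(M-L-t)\\
&=KM^3P(y,\nu)+t(M-L-t).
\end{aligned}\tag{3.2}
$$

In the second range put $y^*=\nu/(2-2\lambda)$ and $L=\lfloor My^*\rfloor$. Here

$$P(y,\nu)=I(\nu)+(1-\lambda)(y-y^*)^2.$$

If $L/M\ge\nu$, use (3.2). Otherwise $0\le y^*-\nu<1/M$, and whole drawers are used with (3.1). In either case the error is at most $KM/2+5M^2/4\le3KM^2$.

*Closed subnetworks.* In the third range assume $\nu<1$ and put $L=\lfloor M\sqrt\nu\rfloor$. The boundary of $D3(K,L)$ is

$$KL^2(M-L)\le KM^3\nu(1-\sqrt\nu)+KM^2.$$

Let $*$ stand for all values of a coordinate. The rest of $D3(K,L+1)$ consists of the $L$ sets $(*,L,p)\cup(*,p,L)$ with $p<L$, each of size $2K$, and the set $(*,L,L)$ of size $K$. Each of these sets is closed under global links. Every multiple of $K$ up to $K(2L+1)$ is the size of a union of them.

Add such a union, and then fewer than $K$ further routers, to reach size $s$. Fewer than $K^2$ global links are cut, and none is cut if $K$ divides $s$. Fewer than $2KM$ routers were added, and each adds fewer than $M$ local links to the cut. $\Box$

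The first question of the introduction can now be answered. Call a set *optimal* if no set of the same size has a smaller boundary.

**Theorem 3.** *The following hold in $D3(K,M)$.*

1. *If $\lambda\le1/2$, every subnetwork $D3(J,M)$ is optimal.*
2. *If $L\ge M/\sqrt2$ and $\lambda\ge1-L/(2M)$, the subnetwork $D3(K,L)$ is optimal.*
3. *Fix $\nu\ge1/2$ and $\lambda$ with $1/2<\lambda<1-\sqrt\nu/2$. There is an $\eta>0$ such that, for all large $M$, any subnetwork $D3(J,L)$ holding a fraction $\nu$ or $1-\nu$ of the routers has at least $1+\eta$ times the optimal boundary.*

**Proof:** The sets in 1 and 2 give equality in Theorem 1.

For 3, note that each router of $D3(J,L)$ has $M-L$ local links and $K-J$ global links leaving the subnetwork. Put $y=L/M$. Then $J/K=\mu/y^2$, and the boundary is

$$KM^3\mu\big[1-y+\lambda(1-\mu/y^2)\big].$$

This is concave in $y$ on $[\sqrt\mu,1]$. So it is at least $KM^3$ times

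$$\min\{\mu(1-\sqrt\mu),\ \lambda\mu(1-\mu)\}\ge\min\{P(\sqrt\nu,\nu),\ P(\nu,\nu)\}.$$

The inequality uses $\mu(1-\sqrt\mu)=\mu(1-\mu)/(1+\sqrt\mu)$. In the second range $P(\cdot,\nu)$ is strictly convex and has its minimum strictly between $\nu$ and $\sqrt\nu$. The right side therefore exceeds $I(\nu)$. The error in Theorem 2 is $KM^3(3/M+\lambda/M^2)$, which is smaller than any fixed part of the gap when $M$ is large. $\Box$

Now let $\alpha=1$ and let $M$ be even. Then $N/2$ is divisible by both $K$ and $M$. By Theorems 1 and 2, the bisection width of $D3(K,M)$ is

$$
\begin{array}{ll}
\dfrac{K^2M^2}{4} & \text{if } K/M\le\frac12,\\[10pt]
\dfrac{K^2M^2}{2}-\dfrac{KM^4}{16(M-K)}+e & \text{if } \frac12<K/M<1-\frac{\sqrt2}{4},\\[10pt]
\dfrac{2-\sqrt2}{4}\,KM^3+e & \text{if } K/M\ge1-\frac{\sqrt2}{4},
\end{array}\tag{3.3}
$$

where $0\le e\le3KM^2$. In the last two cases the main term is at least $KM^3/8$. The relative error is thus at most $24/M$, whatever the value of $K$.

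The network $D3(15,24)$ illustrates the second range. It has $8640$ routers. Separating half of its drawers from the other half cuts $32400$ links. Instead take $D3(15,16)$ and fill out $60$ of its $240$ drawers. This set has $4320$ routers, and by (3.2) its boundary is

$$16\cdot1440+15\cdot480=30240.$$

This equals the bound of Theorem 1, so the bisection width is exactly $30240$.

Draper [2, Corollary 1] gives a cutset of size $\min(K^2M^2/2,KM^3/2)$ by halving $K$ or $M$. That count is in ports and is halved here to count links. The table shows the limiting bisection width divided by $KM^3$, together with the earlier bounds.

| $K/M$ | Lower bound (2.6) | Width (3.3) | Upper bound from [2] |
|---|---|---|---|
| $1/2$ | $0.125$ | $0.125$ | $0.125$ |
| $5/8$ | $0.125$ | $0.1458\ldots$ | $0.15625$ |
| $\ge1$ | $0.125$ | $0.1464\ldots$ | $0.25$ |

The graph $D3(1,M)$ is a Sierpiński graph. Harper [7] solved the unweighted edge-isoperimetric problem exactly for all Sierpiński graphs. With $K=\alpha=1$ and $M\ge2$, only the first range occurs.

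Theorems 1 and 2 show that, up to rounding, no wiring is easier to cut in two than the swap. A sampling argument extends this to more parts, with a larger error.

**Theorem 4.** *Suppose a Dragonfly with $KM$ drawers is partitioned into $k$ parts, and the links between parts have total capacity $\Gamma$. Then $D3(K,M)$ has a partition with the same part sizes in which this capacity is at most*

$$\Gamma+3(1+\lambda)KM^3\sqrt{k/M}.$$

**Proof:** Let the given partition cut $\Gamma_l$ local links and $\Gamma_g$ global links. Choose drawers $i_0,\dots,i_{M-1}$ of the given Dragonfly independently and uniformly. Assign router $(c,d,p)$ of $D3(K,M)$ to the part containing $r(i_d,i_p)$.

A local link with $d,p,p'$ distinct is cut with probability $2\Gamma_l/(gM^2)$, and there are at most $gM^2/2$ such links. Fewer than $KM^2$ local links remain. A global link with $d\ne p$ is cut with probability $2\Gamma_g/g^2$, and there are at most $g^2/2$ such links. Global links with $d=p$ are never cut. The expected capacity is therefore at most $\Gamma+KM^2$.

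Let $\sigma_t$ be the fraction of routers in part $t$ of the given partition. Let $Y_t$ be the number of pairs $d\ne p$ assigned to that part, divided by $M^2$. Its mean is $(1-1/M)\sigma_t$. A pair shares an index with at most $4M$ pairs, so the variance of $Y_t$ is at most $4\sigma_t/M$. By Cauchy–Schwarz,

$$\sum_t\mathbb E\,|Y_t-\mathbb EY_t|\le2\sqrt{k/M}.$$

The bias and the pairs with $d=p$ add at most $2/M$ to the total discrepancy. The number of routers that must be moved to correct the sizes is $N/2$ times the total discrepancy. Its expectation is at most $2N\sqrt{k/M}$. A move costs at most $M+\alpha K=(1+\lambda)M$. The expected final capacity satisfies the stated bound, so some outcome does. $\Box$

## 4 $MDF(K,M)$

Call a wiring an *interval wiring* if the drawers can be placed on a circle so that the ports of each router point to an arc of drawers. When $g=KM+1$, the router's own drawer is skipped.

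Two standard wirings are of this kind. Number the ports of a drawer from $0$ to $KM-1$, router by router.

- In the *absolute* or *consecutive* wiring, port $j$ of drawer $i$ points to $j$ if $j<i$, and to $j+1$ otherwise. This matches the description of $MDF(K,M)$ in [2, §11].
- In the *relative* or *palm tree* wiring, it points to $i+j+1 \bmod g$.

**Theorem 5.** *In a Dragonfly with an interval wiring, the least boundary of a set of any given size is*

$$gM^2\big(I(\nu)+O((1+\lambda)/M)\big),$$

*where the implied constant is absolute.*

**Proof:** The lower bound is Theorem 1. For the upper bound, assume that the size is $\nu N<N$. Let $y$ attain the minimum in (2.1) for $x=\nu$. Put $\theta=(\nu-y^2)/(1-y)$, so that $0\le\theta\le y$ and $(y-\theta)(1-y)=y-\nu$.

Choose an arc $A$ of $\lfloor yg\rfloor$ drawers and a subset $A'\subseteq A$ of $\lfloor\theta g\rfloor$ drawers. Let $S$ contain all routers of $A'$, together with those routers of $A\setminus A'$ whose ports all point into $A$.

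An arc has two ends. So in each drawer at most two routers have ports pointing both into and out of $A$. Each drawer of $A\setminus A'$ therefore has $yM+O(1)$ routers in $S$. It follows that $|S|=\nu N+O(g)$, and that the number of cut local links is

$$gM^2y(y-\nu)+O(gM).$$

A cut global link either joins $A'$ to a drawer outside $A$, or has an end at one of the at most $2g$ routers just described. The number of cut global links is thus at most

$$g^2(\nu-y^2)+O(Kg).$$

Correct the size by moving $O(g)$ routers, at a cost of at most $M+\alpha K$ each. Since $\alpha K\le\lambda M$, the final boundary is at most $gM^2P(y,\nu)+O((1+\lambda)gM)$. $\Box$

These wirings were described by Camarero, Vallejo and Beivide [8]. Hastings et al. [9] showed that the choice among standard wirings can change the bisection bandwidth by tens of percent, depending on $\alpha$. Kaplan et al. [10] continued that study. Theorem 5 shows that the absolute, relative and swapped wirings have the same leading term when $\lambda$ is fixed and $M$ grows, and it identifies that term.

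Aksoy et al. [11] give upper bounds for Dragonflies with one global port per router. Oltchik and Schwartz [12] observe that their method of processor allocation needs a weighted edge-isoperimetric result before it can be applied to Dragonflies. The theorems above give one for complete drawers. They do not cover the two-dimensional Cray XC groups considered in [12].

## 5 The Twisted Swapped Dragonfly

In any Dragonfly with $KM$ drawers, a union of drawers has boundary $\alpha K^2M^2\nu(1-\nu)$. No wiring can guarantee more than this. A small change to the swap comes close to it.

Let $M$ be a prime power not divisible by $3$, and take $d$ and $p$ in the field $\mathbb F_M$. Let $x_0,x_1,\dots$ list the field periodically, with period $M$. Keep the local links, and replace the global links by

$$(c,d,p)\longleftrightarrow(c',\ p+x_cx_{c'}^2,\ d-x_c^2x_{c'}).\tag{5.1}$$

Applying the rule from the far end returns to $(c,d,p)$, so the links are bidirectional. Exactly one value of $p$ leads from a given drawer to another given drawer. Hence (5.1) defines a Dragonfly.

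Global port $\gamma$ takes $c'=c+\gamma\bmod K$, and local port $\delta$ adds $\delta$ to $p$. Each port number induces a permutation of the routers. Consequently all routers can follow the same source-vector at once without link conflicts. Two vectors that differ in every entry do not conflict either. These are Properties 1 and 3 of [1]. The first $J$ cabinets form the twisted network with parameters $(J,M)$, so linear scaling is also kept.

**Theorem 6.** *Let $M$ be a prime power not divisible by $3$. Every set $S$ in the network (5.1) satisfies*

$$\partial S\ge(1-\varepsilon)\,\alpha K^2M^2\nu(1-\nu),\qquad \varepsilon=\frac{2\lceil K/M\rceil\sqrt M}{K}.$$

**Proof:** Let $G$ be the adjacency matrix of the global links, with each loop counted once. It is symmetric and has row sums $K$. Suppose that $G$ has norm at most $\varepsilon K$ on functions with sum zero. Then the number of global links leaving $S$ is

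$$K|S|-\langle 1_S,G1_S\rangle\ge(1-\varepsilon)KN\mu(1-\mu),$$

and the theorem follows. It remains to bound the norm.

Fix a nontrivial additive character $\chi$ of $\mathbb F_M$. For $\xi,\eta\in\mathbb F_M$, let $V_{\xi\eta}$ be the space of functions $f(c)\chi(\xi d+\eta p)$. These spaces form an orthogonal decomposition. The matrix $G$ maps $V_{\xi\eta}$ to $V_{\eta\xi}$ by the $K\times K$ matrix with entries

$$\chi(\xi x_cx_{c'}^2-\eta x_c^2x_{c'}).$$

For $\xi=\eta=0$ this is the all-ones matrix, which annihilates functions with sum zero. Otherwise it is obtained from the $M\times M$ matrix

$$A(x,x')=\chi(\xi xx'^2-\eta x^2x')$$

by using each row and column at most $\lceil K/M\rceil$ times. So it suffices to show that $\|A\|\le2\sqrt M$.

Suppose $\eta=0$. Then $A^*A$ has entry $M$ where the two indices have equal squares, and entry $0$ elsewhere. Thus $\|A\|^2\le2M$. The case $\xi=0$ is the same with rows and columns exchanged.

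Suppose $\xi\eta\ne0$. Put $u=-\eta x$, $v=\xi x'$ and $\tau=-1/(3\xi\eta)$. Then

$$\xi xx'^2-\eta x^2x'=\tau\big((u+v)^3-u^3-v^3\big).$$

The terms $u^3$ and $v^3$ multiply rows and columns by numbers of modulus one. After they are removed and $v$ is replaced by $-v$, the matrix is convolution with $\chi(\tau z^3)$. Its singular values are

$$\Big|\sum_{z\in\mathbb F_M}\chi(\tau z^3+\zeta z)\Big|,\qquad \zeta\in\mathbb F_M.$$

Weil's bound [13, Theorem 5.38] states that $|\sum_z\chi(f(z))|\le(m-1)\sqrt M$ for a polynomial $f$ of degree $m\ge1$ prime to $M$. With $m=3$ it gives $\|A\|\le2\sqrt M$. $\Box$

The error $\varepsilon$ tends to zero when $M$ and $K/\sqrt M$ tend to infinity. For $K=M$ and $\alpha=1$, the twist multiplies the bisection width by a factor tending to $1/(2-\sqrt2)=1.707\ldots$. It uses the same routers and the same number of links. What is lost is the family $D3(K,L)$: when $\varepsilon<1$, no nonempty proper set of routers is closed under global links.

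Graphs defined by polynomial equations, and the use of character sums to bound their eigenvalues, are established tools; see Lazebnik and Woldar [14] and Li [15]. Other wirings intended to improve the bisection bandwidth of a Dragonfly were proposed by Belka et al. [16].

## 6 Conclusion

The results for Dragonflies with complete drawers and one link between each two drawers are these.

1. Every wiring satisfies $\partial S\ge gM^2I(\nu)$.
2. The swap meets this bound at every size to within $3KM^2+\alpha K^2$. Interval wirings meet it to within $O((1+\lambda)gM)$.
3. The subnetworks $D3(J,M)$ are optimal in the first range. The subnetworks $D3(K,L)$ with $L\ge M/\sqrt2$ are optimal in the third. At a fixed point of the second range, no subnetwork $D3(J,L)$ is optimal once $M$ is large.
4. For prime powers $M$ not divisible by $3$, the twisted swap has asymptotically the greatest possible bisection bandwidth when $M$ and $K/\sqrt M$ tend to infinity.

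The balanced design of Kim, Dally, Scott and Abts [3] has $M=2K$. With equal capacities and $KM$ drawers it lies exactly at $\lambda=1/2$. Up to that point, all wirings with an even number of drawers have the same bisection width, so the subnetworks of Property 2 cost no bisection bandwidth. At any fixed larger ratio $K/M$, the swapped and twisted networks differ by a constant factor for large admissible $M$.

Two matters are not settled here. The rounding term $e$ in (3.3) is bounded but not determined in general. For $\lambda>1/2$, Theorem 2 does not give the leading term for sets of $O(KM)$ routers, because its error is then comparable to the bound or larger.
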